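\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\CS}{\mathcal{C}(\mathcal{S})}
\newcommand{\Call}{\mathcal{C}_{\mathrm{all}}(\mathcal{S})}
\newcommand{\diff}{\,\mathrm{d}}

\title{A Simple Proof of the Sharp Bounds for\\ Generalized Causal Sensitivity Analysis}
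\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conclusions drawn from observational data can be overturned by unobserved confounders, and causal sensitivity analysis measures how easily. Frauen, Melnychuk, and Feuerriegel (2023) obtained sharp bounds on interventional distributions under the generalized marginal sensitivity model (GMSM). In this paper, we give a short and elementary proof of their main theorem. Validity follows from a known argument about an event and its complement. For sharpness, we reduce the worst-case model to a $2\times2$ table: one unobserved coin decides whether the outcome comes from the lower or the upper part of its observed distribution. The same construction attains both bounds, for discrete and continuous treatments and for every outcome distribution. It needs no optimization, no special handling of atoms, and no passage to a limit of models. Finally, we make explicit two conventions that the original proof uses, and we show that the theorem is false without either of them.
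\end{abstract}

\section{Introduction}

Decisions in medicine and economics often rest on observational studies in which some confounders were never recorded. The causal effect is then not identified. \textbf{\emph{Causal sensitivity analysis}} limits the strength of the missing confounders and reports the range of effects that remain possible. This range should be \emph{valid}, so that no admissible model falls outside it, and \emph{sharp}, so that it cannot be narrowed.

Frauen, Melnychuk, and Feuerriegel~\cite{FMF} introduced the generalized marginal sensitivity model (GMSM), which contains the marginal sensitivity model (MSM)~\cite{Tan} and its continuous version (CMSM)~\cite{Jesson}. Their Theorem~1 gives valid and sharp bounds on the interventional distribution of an outcome or a mediator, and their bounds on causal effects are derived from it. Most of the work lies in sharpness. There, one must exhibit a causal model that reproduces the data, obeys the sensitivity constraint, and reaches the bound.

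\textbf{Contributions:} (1)~We prove this theorem with a single construction, in which a binary confounder decides how likely the treatment is to fall in one set. Discrete and continuous treatments differ only in the choice of that set, and the type of the outcome plays no role. Each bound is attained exactly, at all points at once. (2)~We identify two conventions on which the theorem depends, one about mediators and one about the treatment values at which the constraint is imposed. We give a counterexample for each. For the second, we also determine exactly when sharpness survives without it.

\section{Related work}

\textbf{Sharp bounds for binary treatments:} Dorn and Guo~\cite{DG} find the worst-case propensity score under the MSM with the Neyman--Pearson lemma, and then show that such a score extends to a full data distribution. Dorn, Guo, and Kallus~\cite{DGK} give a second route through the dual form of the conditional value at risk. Worst-case distribution functions appear in~\cite{MP,JRC}. The most direct treatment we know is that of Masten, Poirier, and Ren~\cite{MPR}, who state the bounds in the form of Eq.~\eqref{eq:maxmin} below and attain them with explicit latent propensity scores. A worst-case score of this kind switches value at a quantile of the potential outcome. If that quantile is an atom, the score needs a third value there, which has to be solved for and shown to be admissible.

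\textbf{Sharp bounds for general treatments:} The proof in~\cite{FMF} prescribes two densities for a continuous confounder and pushes them through the inverse distribution function of the outcome. It treats discrete outcomes by analogy, and continuous treatments by a brief appeal to discrete approximations. Dalal and Tchetgen Tchetgen~\cite{DT} study continuous treatments under a related odds-ratio model. They work with outcome regressions and note that worst-case propensity scores are hard to carry over to this setting.

\textbf{Ideas that we borrow:} Our validity argument is not new; it is in essence that of Masten and Poirier~\cite{MP}. Cutting a distribution into a lower and an upper part is the trimming device of Horowitz and Manski~\cite{HM} and Lee~\cite{Lee}, and the upper part also enters the mixture formula in~\cite{DGK}. Binary confounders are known to be extremal in other sensitivity models~\cite{DV,Pena}. Our coin is also implicit in~\cite{DG,FMF}, as the indicator that a threshold is exceeded.

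\textbf{Research gap:} We are not aware of a proof that covers all treatment and outcome types with one exact construction. We obtain one by drawing the coin first and letting the outcome depend on it, and by splitting the treatment values into just two groups.

\section{Sensitivity analysis with the GMSM}

We recall the setting of~\cite{FMF} (Sec.~\ref{sec:setup}) and then define the class of models over which the bounds are taken (Sec.~\ref{sec:gmsm}).

\textbf{Notation:} Capital letters are random variables, and bold letters are vectors. We abbreviate cumulative distribution function as CDF. For measures, $\mu\le\nu$ means $\mu(B)\le\nu(B)$ for all measurable $B$. As in~\cite{FMF}, conditional distributions are computed pointwise from densities or mass functions, at conditioning values where these are positive.

\subsection{Problem setup}\label{sec:setup}

We observe covariates $\bX$, treatments $\bA$, causally ordered discrete mediators $M_1,\dots,M_\ell$, and a real outcome $Y$. For $W\in\{M_1,\dots,M_\ell,Y\}$, let $\bM_W$ be the mediators that precede $W$. We consider structural causal models (SCMs) in which
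\[
W=f_W(\bX,\bM_W,\bA,\bU_W,\varepsilon_W).
\]
Here, $\bU_W$ is an unobserved confounder of $\bA$ and $W$, and $\varepsilon_W$ is independent noise. Structural functions may ignore some of their arguments. We specify an equation by the conditional distribution it produces. This is allowed because every probability kernel into $\R^d$ can be realized as a measurable function of its argument and an independent uniform variable~\cite[Lemma~3.22]{Kallenberg}.

We fix $W$ and values $\bx,\bmm,\ba$ of $\bX,\bM_W,\bA$. We write $\pi(\ba')=\PP(\ba'\mid\bx)$ for the observed density or mass function of the treatment. For an SCM $\cM$, we set
\begin{align*}
F(w)&=\PP(W\le w\mid\bx,\bmm,\ba), & \mu_{\ba}&=\PP_\cM(\bU_W\in\cdot\mid\bx,\ba),\\
F_\cM(w)&=\PP_\cM(W\le w\mid\bx,\bmm,do(\bA=\ba)), & \nu_{\ba}&=\PP_\cM(\bU_W\in\cdot\mid\bx,do(\bA=\ba)).
\end{align*}
The task is to bound the interventional CDF $F_\cM$ in terms of the observed CDF $F$.

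Validity covers time-varying treatments. For sharpness, \cite{FMF} excludes the time-varying case by assuming $\nu_\ba=\PP_\cM(\bU_W\in\cdot\mid\bx)$. We call this the \emph{static} setting; in it, $\bX$ precedes $\bA$.

\subsection{Compatible models}\label{sec:gmsm}

\begin{definition}[GMSM~\cite{FMF}]
A GMSM $\mathcal S$ assigns to each $W$ bounds $0<s_W^-(\ba,\bx)\le1\le s_W^+(\ba,\bx)<\infty$ on the density ratio $\mathrm d\mu_\ba/\mathrm d\nu_\ba$. With $s^\pm=s_W^\pm(\ba,\bx)$, the constraint reads
\begin{equation}\label{eq:gmsm}
s^-\nu_\ba\le\mu_\ba\le s^+\nu_\ba .
\end{equation}
\end{definition}

For $\Gamma\ge1$, the MSM is the case $1/s^\pm=\pi(\ba)+(1-\pi(\ba))\Gamma^{\mp1}$ with discrete $\bA$. The CMSM is the case $s^\pm=\Gamma^{\pm1}$ with continuous $\bA$.

\begin{definition}[Compatibility]\label{def:comp}
The class $\CS$ consists of the SCMs from Sec.~\ref{sec:setup} with the following properties:\footnote{The form of $f_W$ gives the latent unconfoundedness condition of~\cite[App.~E]{FMF}. We read the weight $\PP(\bu_W\mid\bx,\bmm_W)$ in that condition as the distribution after the intervention, which is how the symbol is used in~\cite[App.~B.1]{FMF}.}
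\begin{enumerate}
\item[(C1)] The SCM reproduces the observed distribution.
\item[(C2)] Eq.~\eqref{eq:gmsm} holds at the queried treatment $\ba$, for every $W$ and $\bx$.
\item[(C3)] Each $\bU_W$ is independent of $\bM_W$ given $(\bX,\bA)$, before and after the intervention.
\end{enumerate}
\end{definition}

\textbf{Two conventions:} Definition~\ref{def:comp} describes the class with which the proof in~\cite{FMF} works. It differs from the wording of the definitions there in two places. First, (C3) is not listed in~\cite{FMF}, but it is used when the distribution of $W$ given $(\bx,\bmm,\ba)$ is written as a push-forward of $\mu_\ba$. It is vacuous if no mediator precedes $W$. Second, \cite{FMF} states Eq.~\eqref{eq:gmsm} for all treatment values, but uses and verifies it only at $\ba$. Both conventions are needed for the theorem to be true (Examples~\ref{ex:collider} and~\ref{ex:arms}).

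\section{Sharp bounds from a binary confounder}

We first explain the construction and state the theorem (Sec.~\ref{sec:main}). We then examine the two conventions (Sec.~\ref{sec:conv}). The proof of the theorem does not depend on that discussion.

\subsection{Bounding interventional distributions}\label{sec:main}

For intuition, take a discrete treatment with $p=\pi(\ba)$. For any level $c\in(0,1)$, the observed CDF is a mixture of its lower and upper parts:
\begin{equation}\label{eq:split}
F=cF_0+(1-c)F_1,\qquad F_0=\frac{\min\{F,c\}}{c},\qquad F_1=\frac{\max\{F-c,0\}}{1-c}.
\end{equation}
Both parts are CDFs, whether or not $F$ has atoms. Suppose that, under treatment $\ba$, an unobserved coin $Z$ makes $W$ follow $F_Z$. To match the data, a share $c$ of the units with $\bA=\ba$ must have $Z=0$. To push $F_\cM$ to the right, we make $Z=0$ as rare in the whole population as Eq.~\eqref{eq:gmsm} allows, and $Z=1$ as common. This fixes the first and last rows of the joint distribution of treatment and coin, and subtraction gives the middle row:
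\begin{center}
\begin{tabular}{lcc}
\toprule
 & $Z=0$ & $Z=1$\\
\midrule
$\bA=\ba$ & $p\,c$ & $p\,(1-c)$\\
$\bA\ne\ba$ & $(1/s^+-p)\,c$ & $(1/s^--p)(1-c)$\\
\midrule
Population & $c/s^+$ & $(1-c)/s^-$\\
\bottomrule
\end{tabular}
\end{center}
The last row must sum to one, which determines $c$. Mixing $F_0$ and $F_1$ with the weights in that row gives the bound. The entries are nonnegative exactly when $1/s^+\ge p$, which is the sharpness condition of~\cite{FMF}. For a continuous treatment, we replace the value $\ba$ by a small ball around it, and the condition then holds automatically.

To treat both bounds together, let $(s_0,s_1)$ be either $(s^+,s^-)$ or $(s^-,s^+)$. Define $c$ and $G$ by
\begin{equation}\label{eq:G}
\frac{c}{s_0}+\frac{1-c}{s_1}=1,\qquad G=\frac{\min\{F,c\}}{s_0}+\frac{\max\{F-c,0\}}{s_1}.
\end{equation}
Thus $c=(1-s_1)s_0/(s_0-s_1)$; if $s_0=s_1=1$, any $c\in[0,1]$ will do. We write $F_+$ for $G$ under the first ordering and $F_-$ under the second. These are the CDFs defined in~\cite{FMF}. Indeed, $G$ divides the observed mass below level $c$ by $s_0$ and the mass above it by $s_1$. Its derivative (for continuous $W$) and its increments $G(w)-G(w-1)$ (for discrete $W$) are the shifted density and mass function given there. The two linear pieces of $G$ are $F/s_0$ and $1-(1-F)/s_1$, and they meet at $F=c$. Comparing their slopes gives
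\begin{equation}\label{eq:maxmin}
F_+=\max\Big\{\frac{F}{s^+},\,1-\frac{1-F}{s^-}\Big\},\qquad
F_-=\min\Big\{\frac{F}{s^-},\,1-\frac{1-F}{s^+}\Big\}.
\end{equation}

\begin{theorem}[{\cite[Theorem~1]{FMF}}]\label{thm:main}
Let $\mathcal S$ be a GMSM, and let $W$ have any distribution on $\R$. For all $w$,
\begin{equation}\label{eq:main}
F_+(w)\le\inf_{\cM\in\CS}F_\cM(w)\qquad\text{and}\qquad F_-(w)\ge\sup_{\cM\in\CS}F_\cM(w).
\end{equation}
In the static setting, suppose that $\bA$ is continuous, or that $\bA$ is discrete and $1/s^+\ge\pi(\ba)$. Then both inequalities are equalities. Moreover, each of $F_+$ and $F_-$ equals $F_\cM$ for some $\cM\in\CS$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Call a functional $\mathcal D$ of CDFs \emph{monotone} if $H\ge H'$ implies $\mathcal D(H)\le\mathcal D(H')$. Means and quantiles are monotone.

\begin{corollary}[{\cite[Corollary~1]{FMF}}]
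For monotone $\mathcal D$ and $\cM\in\CS$, we have $\mathcal D(F_-)\le\mathcal D(F_\cM)\le\mathcal D(F_+)$. Under the sharpness conditions of Theorem~\ref{thm:main}, both values are attained.
\end{corollary}
\begin{proof}
Apply $\mathcal D$ to $F_+\le F_\cM\le F_-$, and use the two SCMs from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Dropping the conventions}\label{sec:conv}

\begin{example}[Validity needs (C3)]\label{ex:collider}
Let $U_M,U_Y,\varepsilon$ be independent bits with means $1/2$, $1/2$, and $1/10$. Set $A=(U_M+U_Y+\varepsilon)\bmod 2$, $M=U_M$, and $Y=U_Y$. Each confounder is independent of $A$, so Eq.~\eqref{eq:gmsm} holds at both treatment values for any bounds. Take $s^-=1/2$, $s^+=2$, $W=Y$, and $m=a=0$. Then $F(0)=9/10$ and $F_+(0)=4/5$, but $F_\cM(0)=1/2$. Although $U_Y$ is not a parent of $M$, conditioning on the collider $A$ makes the two dependent.
\end{example}

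Next, let $\Call\subseteq\CS$ contain the SCMs that satisfy Eq.~\eqref{eq:gmsm} at every treatment value $\ba'$, with bounds $s^\pm(\ba')=s_W^\pm(\ba',\bx)$. Validity passes to this smaller class. The following result settles sharpness.

\begin{proposition}\label{prop:all}
In the static setting, the following statements hold.
\begin{enumerate}
\item[(i)] $F_+$ and $F_-$ are attained in $\Call$ under the MSM with any discrete treatment, and under every GMSM with a continuous treatment.
\item[(ii)] Let $\bA$ be discrete, $t=F(w)$, and $q=F_+(w)$. Then $\inf_{\cM\in\Call}F_\cM(w)=F_+(w)$ if and only if
\begin{equation}\label{eq:crit}
\pi(\ba)(t-q)\le\sum_{\ba'\ne\ba}\pi(\ba')\min\big\{(1-s^-(\ba'))\,q,\ (s^+(\ba')-1)(1-q)\big\}.
\end{equation}
The same criterion with $t=1-F(w)$ and $q=1-F_-(w)$ decides whether $F_-(w)$ is sharp.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:all}.
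\end{proof}

\begin{example}[Sharpness can fail in $\Call$]\label{ex:arms}
Let $A$ be a fair bit, with $s^-=1/2$ and $s^+=2$ at both of its values. Then $1/s^+\ge\pi(a)$. If $F(w)=2/3$, we have $q=1/3$, and Eq.~\eqref{eq:crit} would require $1/6\le1/12$. Hence, $F_+(w)$ is not sharp over $\Call$.
\end{example}

\section{Discussion}

\textbf{What is simpler:} The gain is in sharpness. The confounder has two relevant states, so compatibility is checked by applying Bayes' rule to a coin. We cut the CDF at a probability level and never locate a quantile of $W$, so atoms need no care. The assignment mechanism only distinguishes a set from its complement, so a continuous treatment is no harder than a binary one. No optimality lemma or duality theorem is used.

\textbf{Assumptions:} Condition (C3) is a real restriction in mediation analysis. It can be avoided by imposing Eq.~\eqref{eq:gmsm} on the distributions of $\bU_W$ given $(\bx,\bmm)$ instead of given $\bx$. Our proof applies to that model as well: Eq.~\eqref{eq:mix} below then holds without (C3), and our SCM satisfies both forms of the constraint.

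\textbf{Scope:} Theorem~\ref{thm:main} concerns one variable $W$ and one treatment value at a time. We make no claim about attaining several such bounds in the same SCM, which is the subject of~\cite[Corollary~2]{FMF}. As in~\cite{FMF}, sharpness for time-varying treatments is not covered.

\textbf{Conclusion:} The worst case under the GMSM is produced by a single unobserved coin. The cutoff level, the bound, and the sharpness condition can all be read from its $2\times2$ table with the treatment.

\begin{thebibliography}{99}

\bibitem{FMF} D.~Frauen, V.~Melnychuk, and S.~Feuerriegel. Sharp bounds for generalized causal sensitivity analysis. \emph{NeurIPS}, 2023. arXiv:2305.16988.

\bibitem{Tan} Z.~Tan. A distributional approach for causal inference using propensity scores. \emph{Journal of the American Statistical Association} 101, 2006.

\bibitem{Jesson} A.~Jesson et al. Scalable sensitivity and uncertainty analyses for causal-effect estimates of continuous-valued interventions. \emph{NeurIPS}, 2022.

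\bibitem{DG} J.~Dorn and K.~Guo. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. \emph{Journal of the American Statistical Association} 118, 2023. arXiv:2102.04543.

\bibitem{DGK} J.~Dorn, K.~Guo, and N.~Kallus. Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. arXiv:2112.11449, 2021.

\bibitem{MP} M.~A. Masten and A.~Poirier. Identification of treatment effects under conditional partial independence. \emph{Econometrica} 86, 2018. arXiv:1707.09563.

\bibitem{JRC} Y.~Jin, Z.~Ren, and E.~J. Cand\`es. Sensitivity analysis of individual treatment effects: A robust conformal inference approach. \emph{Proceedings of the National Academy of Sciences} 120, 2023.

\bibitem{MPR} M.~A. Masten, A.~Poirier, and M.~Ren. A general approach to relaxing unconfoundedness. arXiv:2501.15400, 2025.

\bibitem{DT} A.~Dalal and E.~J. Tchetgen Tchetgen. Partial identification of causal effects for endogenous continuous treatments. arXiv:2508.13946, 2025.

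\bibitem{HM} J.~L. Horowitz and C.~F. Manski. Identification and robustness with contaminated and corrupted data. \emph{Econometrica} 63, 1995.

\bibitem{Lee} D.~S. Lee. Training, wages, and sample selection: Estimating sharp bounds on treatment effects. \emph{Review of Economic Studies} 76, 2009.

\bibitem{DV} P.~Ding and T.~J. VanderWeele. Sensitivity analysis without assumptions. \emph{Epidemiology} 27, 2016.

\bibitem{Pena} J.~M. Pe\~na. Simple yet sharp sensitivity analysis for unmeasured confounding. arXiv:2104.13020, 2021.

\bibitem{Kallenberg} O.~Kallenberg. \emph{Foundations of Modern Probability}. 2nd edition, Springer, 2002.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Validity:} Let $\cM\in\CS$. For a Borel set $B$, let $\varphi(\bu)=\PP(f_W(\bx,\bmm,\ba,\bu,\varepsilon_W)\in B)$. By (C1), (C3), and the independence of $\varepsilon_W$,
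\begin{equation}\label{eq:mix}
\PP(W\in B\mid\bx,\bmm,\ba)=\int\varphi\diff\mu_\ba,\qquad
\PP_\cM(W\in B\mid\bx,\bmm,do(\bA=\ba))=\int\varphi\diff\nu_\ba .
\end{equation}
We integrate $\varphi\ge0$ against Eq.~\eqref{eq:gmsm}, once for $B=(-\infty,w]$ and once for its complement. This gives
\[
\frac{F}{s^+}\le F_\cM\le\frac{F}{s^-}\qquad\text{and}\qquad\frac{1-F}{s^+}\le1-F_\cM\le\frac{1-F}{s^-}.
\]
By Eq.~\eqref{eq:maxmin}, these inequalities say that $F_+\le F_\cM\le F_-$.

\medskip
\textbf{Sharpness:} Fix either ordering $(s_0,s_1)$. We construct $\cM\in\CS$ with $F_\cM=G$.

Let $\cM_0$ be the unconfounded SCM. It draws each observed variable from its observed distribution given its predecessors, using fresh noise. Its confounders are independent uniform variables on $[0,1]$ that enter no equation. Then $\cM_0\in\CS$ and $F_{\cM_0}=F$. If $s^+=1$ or $s^-=1$, we have $G=F$ and are done. So assume $s^-<1<s^+$, which gives $0<c<1$.

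Choose a set $N\ni\ba$ whose probability $p=\PP(\bA\in N\mid\bx)$ satisfies $ps^+\le1$; in particular, $p<1$. For discrete $\bA$, the set $N=\{\ba\}$ works by assumption. For continuous $\bA$, any small enough ball around $\ba$ works. Define the coin $Z=\mathbf 1\{U_W>c/s_0\}$. By Eq.~\eqref{eq:G},
\[
\PP(Z=0)=\frac{c}{s_0},\qquad\PP(Z=1)=\frac{1-c}{s_1},\qquad\text{and hence}\qquad\E[s_Z]=1 .
\]
We obtain $\cM$ by changing two equations of $\cM_0$ at $\bX=\bx$.\footnote{The same change can be made simultaneously at all covariate values that meet the hypothesis. For continuous $\bA$, take the ball of radius $1/n$ with the least admissible $n$, which is measurable in $\bx$.}
\begin{enumerate}
\item Draw $\bA$ from the density or mass function $\pi(\ba')\rho(\ba',Z)$, where
\begin{equation}\label{eq:rho}
\rho(\ba',z)=\begin{cases}s_z,&\ba'\in N,\\[2pt] \dfrac{1-ps_z}{1-p},&\ba'\notin N.\end{cases}
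\end{equation}
It is nonnegative because $ps^+\le1$, and its total mass is $ps_Z+(1-ps_Z)=1$.
\item If $\bA\in N$, let $H$ be the observed CDF of $W$ given the realized values of $(\bX,\bM_W,\bA)$. Split $H$ at level $c$ as in Eq.~\eqref{eq:split}, and draw $W$ from $H_Z$. If $\bA\notin N$, draw $W$ as in $\cM_0$.
\end{enumerate}

We check compatibility. The mediators $\bM_W$ depend only on $\bX$, $\bA$, and fresh noise, and the other confounders still enter no equation. So (C3) holds, and (C2) is in question only for $U_W$. From $\E[s_Z]=1$ we get $\E[\rho(\ba',Z)]=1$ for every $\ba'$. Thus $\bA$ keeps its observed distribution $\pi$, and Bayes' rule gives
\begin{equation}\label{eq:ratio}
\frac{\mathrm d\mu_{\ba'}}{\mathrm d\nu_{\ba'}}=\rho(\ba',Z),
\end{equation}
where $\nu_{\ba'}$ is uniform on $[0,1]$. At $\ba'=\ba$, this ratio is $s^+$ or $s^-$, which proves (C2). Given $\bx$, any $\ba'\in N$, and any value of $\bM_W$, Eq.~\eqref{eq:ratio} and (C3) show that $Z=0$ has probability $s_0\cdot c/s_0=c$. So $W$ has the conditional CDF $cH_0+(1-c)H_1=H$. All other conditional distributions of observed variables given their predecessors are those of $\cM_0$, which proves (C1).

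Under $do(\bA=\ba)$, the coin is independent of $(\bX,\bM_W)$. Since $\ba\in N$,
\[
F_\cM=\frac{c}{s_0}\,F_0+\frac{1-c}{s_1}\,F_1=G. \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:all}}\label{app:all}

\begin{proof}
\textbf{Part (i):} We have $\cM_0\in\Call$, so assume $s^-<1<s^+$ and use the SCM from Appendix~\ref{app:main}. By Eq.~\eqref{eq:ratio}, it suffices to show that $s^-(\ba')\le\rho(\ba',z)\le s^+(\ba')$ for all $\ba'$ and $z$.

Under the MSM, $N=\{\ba\}$ is admissible because $1/s^+=p+(1-p)/\Gamma\ge p$. Outside $N$, the two values of $\rho$ are
\[
\frac{1-ps^+}{1-p}=\frac1{(1-p)+p\,\Gamma}\qquad\text{and}\qquad\frac{1-ps^-}{1-p}=\frac1{(1-p)+p/\Gamma}.
\]
These are the MSM bounds for a treatment value of probability $1-p$. Every $\ba'\ne\ba$ has $\pi(\ba')\le1-p$, and the MSM interval widens as this probability decreases.

Under the CMSM, $\rho=\Gamma^{\pm1}$ on $N$. Outside $N$, both values of $\rho$ tend to $1$ as $p\to0$, so a small enough ball works.

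For continuous $\bA$ and arbitrary bounds, take $N=\{\ba\}$. Then $p=0$, the construction is unchanged, and $\rho=1$ outside $N$. This last case relies on the pointwise reading of conditional densities. That is unavoidable, since arbitrary bounds may equal $1$ at every $\ba'\ne\ba$.

\medskip
\textbf{Part (ii):} Let $B=(-\infty,w]$ for $F_+$, and let $B=(w,\infty)$ for $F_-$. In both cases $t=\PP(W\in B\mid\bx,\bmm,\ba)$, and Eq.~\eqref{eq:maxmin} gives
\begin{equation}\label{eq:q}
q=\max\Big\{\frac{t}{s^+},\,1-\frac{1-t}{s^-}\Big\}\le t .
\end{equation}
Sharpness means that $q$ is the infimum over $\Call$ of $q_\cM=\PP_\cM(W\in B\mid\bx,\bmm,do(\bA=\ba))$. By validity, $q_\cM\ge q$ always holds.

\emph{Necessity.} Let $\cM\in\Call$, take $\varphi$ from Eq.~\eqref{eq:mix}, and put $\tau(\ba')=\int\varphi\diff\mu_{\ba'}$. Then $\tau(\ba)=t$. In the static setting, all $\nu_{\ba'}$ equal the distribution of $\bU_W$ given $\bx$. Hence $q_\cM=\sum_{\ba'}\pi(\ba')\tau(\ba')$, that is,
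\[
\pi(\ba)(t-q_\cM)=\sum_{\ba'\ne\ba}\pi(\ba')\big(q_\cM-\tau(\ba')\big).
\]
Integrating $\varphi$ and $1-\varphi$ against the constraint at $\ba'$ gives $\tau(\ba')\ge s^-(\ba')q_\cM$ and $1-\tau(\ba')\le s^+(\ba')(1-q_\cM)$. So Eq.~\eqref{eq:crit} holds with $q_\cM$ in place of $q$. The minima lie in $[0,1]$, so by dominated convergence the inequality persists as $q_\cM\to q$.

\emph{Sufficiency.} If $q=t$, use $\cM_0$. Otherwise, Eq.~\eqref{eq:q} gives $0<q<t<1$. Let $\delta(\ba')$ be the minimum in Eq.~\eqref{eq:crit}, and let $\lambda\in(0,1]$ be the left side of Eq.~\eqref{eq:crit} divided by the right side. Set $\tau(\ba)=t$ and $\tau(\ba')=q-\lambda\delta(\ba')$ for $\ba'\ne\ba$, so that $\sum_{\ba'}\pi(\ba')\tau(\ba')=q$. Define
\[
Z=\mathbf 1\{U_W>q\},\qquad\rho(\ba',0)=\frac{\tau(\ba')}{q},\qquad\rho(\ba',1)=\frac{1-\tau(\ba')}{1-q}.
\]
Both ratios lie in $[s^-(\ba'),s^+(\ba')]$. At $\ba$ this follows from Eq.~\eqref{eq:q}, and elsewhere from the definition of $\delta$. Moreover, $\pi(\cdot)\rho(\cdot,z)$ sums to one for each $z$, and $\E[\rho(\ba',Z)]=1$ for each $\ba'$.

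We again change two equations of $\cM_0$ at $\bX=\bx$. Draw $\bA$ from $\pi(\cdot)\rho(\cdot,Z)$. If $(\bM_W,\bA)=(\bmm,\ba)$, draw $W$ from its observed conditional distribution, further conditioned on $B$ if $Z=0$ and on the complement of $B$ if $Z=1$. As before, $\bA$ keeps its distribution, and (C3) and Eq.~\eqref{eq:ratio} hold. Given $(\bx,\bmm,\ba)$, the event $Z=0$ has probability $t$, so (C1) holds too. The resulting SCM lies in $\Call$ and has $q_\cM=\PP(Z=0)=q$.
\end{proof}

\end{document}
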